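\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\UB}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\SE}{\mathcal{SE}}
\newcommand{\mf}{\varsigma}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ball}[2]{{\rm B}\left(#1;#2\right)}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Uniform error bounds and exact penalization]
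{On the necessity of uniform error bounds for the exact penalization
of a class of equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{49J53, 90C31, 90C33}

\keywords{MPEC, strong vector equilibrium, concave set-valued mapping,
exact penalty, uniform error bound, delta-convex mapping}

\begin{document}

\begin{abstract}
Uderzo derived an exact penalty for programs constrained by strong vector
equilibria from an error bound that is uniform in the parameter. Here this
hypothesis is shown to be also necessary for exactness with all Lipschitz
objectives, provided that the lower-level criteria are linear, the constraint
mapping is concave with compact convex values, and the equilibria exist and are
unique. For normalized data and a fixed ordering cone, exactness with constant
$\tau$ yields a uniform error bound whose constant has logarithm of order at most
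$\tau^2\log\tau$, whatever the number of variables. Examples with two parameters
reach the order $\tau^2$. With one parameter the worst case is exactly of order
$\tau\log\tau$. Necessity fails if either concavity or uniqueness is dropped.
\end{abstract}

\maketitle


\section{Introduction and problem statement}

In a mathematical program with equilibrium constraints (MPEC) a leader chooses a
parameter, and the remaining variables must solve an equilibrium problem
determined by this choice. A common route to optimality conditions moves such a
constraint into the objective by means of a residual (see \cite{LPRW96}). For the
resulting penalty to be exact, the residual has to control the distance from the
graph of the solution mapping. This is often secured through a stronger property,
an error bound for each lower-level problem with a constant independent of the
parameter. Conditions of this type are known as uniformly weak sharp minima
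\cite{YeZhu95}, uniform parametric error bounds \cite{YeZhZh97} and Robinson
stability \cite{GfrMor17}. The restrictive nature of the related calmness
conditions in bilevel programming is discussed in \cite{HenSur11,MeMiZe21}.

This paper asks how much is lost in passing to the stronger property. The setting
is that of Uderzo \cite{Uder22b} (see also \cite{Uder22a,Uder23}), who studied
$$
  \min\varphi(\xi,x)\quad\hbox{ subject to }\quad x\in\SE(\xi),\ \xi\in\Omega.
  \leqno({\rm MPEC})
$$
Here $\Omega\subseteq\R^p$ is closed and $\SE(\xi)$ is the solution set of the
strong vector equilibrium problem
$$
  \hbox{find $x\in\K(\xi)$ such that }\ f(\xi,x,z)\in C,\quad\forall z\in\K(\xi).
  \leqno({\rm VEP}(\xi))
$$
The data are $f:\R^p\times\R^n\times\R^n\to\R^m$, $\K:\R^p\rightrightarrows\R^n$,
and a nontrivial closed convex pointed cone $C\subset\R^m$. The residual used in
\cite{Uder22b} is $\mf=\nu+\mu$, where
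$$
  \nu(\xi,x)=\sup_{z\in\K(\xi)}\dist{f(\xi,x,z)}{C},\qquad
  \mu(\xi,x)=\dist{x}{\K(\xi)}.
$$
The penalization result \cite[Proposition 3.2]{Uder22b} and the optimality
condition \cite[Theorem 3.5]{Uder22b} both rest on the \emph{uniform error bound}
\begin{equation}\label{in:ueb}
  \dist{x}{\SE(\xi)}\le\Gamma\,\mf(\xi,x)
\end{equation}
for $(\xi,x)$ near the reference point, and they give $\mf$ a weight proportional
to $\Gamma$ (written $1/\gamma$ there). When $\Omega=\R^p$, however, exactness for
all Lipschitz objectives amounts only to
\begin{equation}\label{in:geb}
  \dist{(\xi,x)}{\gph\SE}\le\tau\,\mf(\xi,x).
\end{equation}
In (\ref{in:geb}) an approximate equilibrium may be repaired by changing the
parameter. One may therefore hope to penalize exactly more problems than
(\ref{in:ueb}) allows, and to do so with smaller weights.

Both possibilities are examined here under the concavity assumptions on $\K$ and
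$f$ that appear in \cite[Lemma 2.6 and Theorem 3.10]{Uder22b}. In addition, $f$ is
required to vanish for $z=x$ and to be $C$-convex in $z$, as is customary after
\cite{BluOet94}. This forces $f(\xi,x,z)=A(z-x)$ with $A$ linear, so that
$\SE(\xi)$ consists of the ideal minimizers of $m$ linear criteria over $\K(\xi)$.
Other $C$-concave bifunctions are not covered. The further condition of
\cite[Theorem 3.10]{Uder22b} comparing an openness rate with a Lipschitz constant,
which such an $f$ cannot satisfy, is not imposed. Assuming that $\K$ has compact
convex values and that $({\rm VEP}(\xi))$ has exactly one solution for each $\xi$
in a ball, the following is proved.

\begin{itemize}
\item[(1)] No new problems can be reached. Locally, (\ref{in:geb}) implies
(\ref{in:ueb}), and even all the hypotheses on the constraints in
\cite[Theorem 3.5]{Uder22b} (Corollary \ref{cor:equiv}).

\item[(2)] The weights can be reduced drastically, but only up to a limit. For
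normalized data and a fixed cone, (\ref{in:geb}) on the unit ball of parameters
gives (\ref{in:ueb}) on a smaller ball with $\log\Gamma=O(\tau^2\log\tau)$,
independently of $p$ and $n$ (Theorem \ref{thm:upper}). There are problems with
$p=n=2$ for which $\log\Gamma$ is at least of order $\tau^2$
(Theorem \ref{thm:lower}).

\item[(3)] For $p=1$ the same two theorems show that the worst value of
$\log\Gamma$ is exactly of order $\tau\log\tau$.
\end{itemize}
For $p\ge2$ a factor $\log\tau$ remains between the upper and the lower estimate
of $\log\Gamma$.

The implication from (\ref{in:ueb}) to exactness is the one exploited in
\cite{Uder22b,YeZhu95,YeZhZh97}. Its converse and the estimates above appear to be
new. Two ideas in the proofs have precedents. Proposition \ref{pro:generic} uses a
loss of convexity proportional to the slope, as in the definition of Poliquin's
primal lower nice functions \cite{Poli91}. Theorem \ref{thm:upper} uses the fact
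that a Lipschitz function on a Euclidean space is almost affine near a segment of
almost maximal growth, a device from differentiability theory (see
\cite{BJLPS99,Fitz84}).

Section \ref{Sect:2} collects the facts about concave data that are needed later.
Section \ref{Sect:3} contains the upper estimate and its consequences, then the
lower estimates, and finally two examples showing that neither uniqueness nor
concavity can be omitted.


\section{Notation and preliminaries}\label{Sect:2}

All spaces, including products, carry the Euclidean norm. The closed ball with
center $x$ and radius $r$ is $\ball{x}{r}$, and $\UB=\ball{0}{1}$. The oscillation
of a real function $u$ on a set $S$ is $\osc(u;S)=\sup_Su-\inf_Su$. For $y\in\R$,
$y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. The adjoint of $A$ is $A^*$. For a
convex function, $\partial$ is the subdifferential of convex analysis.

\subsection{Concave mappings and bifunctions}

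A set-valued mapping $\K$ is \emph{concave} if
$$
  \K((1-t)\xi_1+t\xi_2)\subseteq(1-t)\K(\xi_1)+t\K(\xi_2),\quad
  \forall\xi_1,\xi_2\in\R^p,\ \forall t\in[0,1].
$$
When the values are nonempty, compact and convex, this means that
$\xi\mapsto\max_{z\in\K(\xi)}\ip{w}{z}$ is convex for every $w\in\R^n$.
A single-valued mapping $h$ is \emph{$C$-concave} if
$h((1-t)w_1+tw_2)-(1-t)h(w_1)-th(w_2)\in C$ for all $w_1,w_2$ and $t\in[0,1]$, and
\emph{$C$-convex} if $-h$ is $C$-concave.

\begin{lemma}[Concave equilibrium bifunctions]
Suppose that:
\begin{itemize}
\item[(i)] $f$ is $C$-concave on $\R^p\times\R^n\times\R^n$;
\item[(ii)] $f(\xi,x,x)=0$ and $f(\xi,x,\cdot)$ is $C$-convex, for all $(\xi,x)$.
\end{itemize}
Then $f(\xi,x,z)=A(z-x)$ for some linear mapping $A:\R^n\to\R^m$.
\end{lemma}

\begin{proof}
Let $y^*$ be nonnegative on $C$. The finite concave function $\ip{y^*}{f}$ vanishes
on the subspace $\{z=x\}$, so it is invariant under translations by this subspace
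\cite[Corollary 8.6.1]{Rock70}. Since $C$ is pointed, such vectors $y^*$ span
$\R^m$. Hence $f(\xi,x,z)=h(z-x)$ with $h(0)=0$. The mapping $h$ is both
$C$-concave and $C$-convex, and $C\cap(-C)=\{0\}$, so $h$ is linear.
\end{proof}

Accordingly, except in Example \ref{ex:nonconcave}, it is assumed that
$$
  \hbox{$\K$ is concave with nonempty compact convex values, and }
  f(\xi,x,z)=A(z-x). \leqno(\mathcal A)
$$
The support functions of $\K(\xi)$ in unit directions are then convex in $\xi$ and
locally uniformly bounded, so $\K$ is locally Lipschitz in the Hausdorff metric.
It follows that $\mf$ is continuous and that its zero set $\gph\SE$ is closed.

\begin{definition}
The family $({\rm VEP}(\xi))$ is \emph{normalized} if $\|A\|\le1$ and
$\K(\xi)\subseteq\UB$ for all $\xi\in\UB$. It is \emph{$\tau$-exact} if
(\ref{in:geb}) holds for all $(\xi,x)\in\UB\times\R^n$.
\end{definition}

Any family can be normalized over a given ball of parameters by translating and
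dilating $\xi$, dilating $x$ and rescaling $A$. This changes only the constants in
(\ref{in:ueb}) and (\ref{in:geb}). A convex function bounded in absolute value by
$1$ on $\UB$ is $4$-Lipschitz on $\frac12\UB$. Thus, for a normalized family,
\begin{equation}\label{in:Klip}
  \K(\xi)\subseteq\K(\xi')+4\|\xi-\xi'\|\UB,\quad\forall\xi,\xi'\in\tfrac12\UB.
\end{equation}

\begin{remark}\label{rem:ext}
Let $\|A\|\le1$ and let $z$ be the projection of $x$ onto $\K(\xi)$. Then
$\|x-z\|=\mu(\xi,x)$ and $\mf(\xi,z)=\nu(\xi,z)\le\mf(\xi,x)$. Therefore, if
(\ref{in:ueb}) or (\ref{in:geb}) holds for a given $\xi$ and all $x\in\K(\xi)$,
it holds for all $x\in\R^n$ with the constant increased by $1$.
\end{remark}

\subsection{Scalarization and splitting of equilibria}

Let the family be normalized. As $C$ is closed and pointed, one can fix a vector
$y^*$ of least norm such that $\ip{y^*}{y}\ge\|y\|$ for all $y\in C$. Put
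$\theta=\|y^*\|\ge1$. For $C=\R^m_+$ one has $\theta=\sqrt m$. Define
$$
  a=\theta^{-1}A^*y^*,\qquad c(\xi)=-\min_{z\in\K(\xi)}\ip{a}{z},\qquad
  g(\xi,x)=\ip{a}{x}+c(\xi).
$$
Then $\|a\|\le1$, the function $c$ is convex on $\R^p$ and $4$-Lipschitz on
$\frac12\UB$, and $g\ge0$ on $\gph\K$.

\begin{lemma}[Scalarization]\label{lem:scal}
If $\SE(\xi)\ne\varnothing$, then
$$
  g(\xi,x)\le\nu(\xi,x)\le\theta g(\xi,x),\quad\forall x\in\K(\xi).
$$
In particular, $\SE(\xi)=\{x\in\K(\xi):\ g(\xi,x)=0\}$ is compact and convex.
\end{lemma}

\begin{proof}
Let $\bar x\in\SE(\xi)$ and $y=A(x-\bar x)\in C$. The point $\bar x$ minimizes
$\ip{a}{\cdot}$ on $\K(\xi)$, so $\theta g(\xi,x)=\ip{y^*}{y}$. For $z\in\K(\xi)$
one has $A(z-x)=A(z-\bar x)-y\in C-y$, and $z=\bar x$ gives $-y$. Hence
$\nu(\xi,x)=\dist{-y}{C}\le\|y\|\le\ip{y^*}{y}$. On the other hand,
$\ip{y^*}{y}\le\ip{y^*}{y+w}\le\theta\|y+w\|$ for every $w\in C$, which gives
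$g(\xi,x)\le\nu(\xi,x)$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $\xi=(1-t)\xi_1+t\xi_2$ with $t\in(0,1)$, and let $x\in\SE(\xi)$. Then there
are $z_i\in\K(\xi_i)$ with $x=(1-t)z_1+tz_2$, and the nonnegative numbers
$g_i=g(\xi_i,z_i)$ satisfy
\begin{equation}\label{eq:split}
  (1-t)g_1+tg_2=(1-t)c(\xi_1)+tc(\xi_2)-c(\xi).
\end{equation}
\end{lemma}

\begin{proof}
The points $z_i$ exist by concavity. Equality (\ref{eq:split}) follows from
$\ip{a}{x}=-c(\xi)$.
\end{proof}


\section{Uniform error bounds via exact penalization}\label{Sect:3}

Up to Theorem \ref{thm:upper}, the family is normalized, it is $\tau$-exact with
$\tau\ge2$, and $\SE(\xi)\ne\varnothing$ for all $\xi\in\UB$. Put
$\kappa=\theta\tau$. By Lemma \ref{lem:scal}, for every $\xi\in\UB$ and
$z\in\K(\xi)$ there is $(\xi',x')\in\gph\SE$ with
\begin{equation}\label{in:corr}
  \|\xi'-\xi\|\le\kappa g(\xi,z),\qquad\|x'-z\|\le\kappa g(\xi,z).
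\end{equation}
Such a pair will be called a \emph{correction} of $(\xi,z)$. The first lemma
reduces the task to a Lipschitz estimate for $\SE$.

\begin{lemma}[From calmness to an error bound]\label{lem:calm}
Let $\xi\in\UB$, and suppose that
$\SE(\xi')\subseteq\SE(\xi)+\Lambda\|\xi'-\xi\|\UB$ for all $\xi'$ near $\xi$.
Then (\ref{in:ueb}) holds at $\xi$ for all $x\in\R^n$, with
$\Gamma=1+\kappa(1+\Lambda)$.
\end{lemma}

\begin{proof}
Let $z\in\K(\xi)$, let $\bar z$ be its projection onto $\SE(\xi)$, and put
$z_t=\bar z+t(z-\bar z)\in\K(\xi)$. Then $g(\xi,z_t)=tg(\xi,z)$. For small $t>0$,
a correction of $(\xi,z_t)$ shows that
$$
  t\,\dist{z}{\SE(\xi)}=\dist{z_t}{\SE(\xi)}\le(1+\Lambda)\kappa t\,g(\xi,z).
$$
It remains to apply Lemma \ref{lem:scal} and Remark \ref{rem:ext}.
\end{proof}

Away from the kinks of $c$, a Lipschitz estimate holds without uniqueness.

\begin{proposition}[Error bound near almost every parameter]\label{pro:generic}
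If $c$ is differentiable at $\xi_0\in\inte\UB$, then $\SE$ is Lipschitz in the
Hausdorff metric near $\xi_0$, and (\ref{in:ueb}) holds with a single constant for
all $\xi$ near $\xi_0$ and all $x\in\R^n$.
\end{proposition}

\begin{proof}
Since $\partial c$ is upper semicontinuous, there is $r>0$ such that
$\ball{\xi_0}{2r}\subseteq\UB$ and $c-\ip{\nabla c(\xi_0)}{\cdot}$ is
$(4\kappa)^{-1}$-Lipschitz on $\ball{\xi_0}{2r}$. Fix a unit vector $v$ and put
$u(\xi)=\max_{x\in\SE(\xi)}\ip{v}{x}$. On $\UB$ this function is upper
semicontinuous and $|u|\le1$. Fix $\xi_1\in\ball{\xi_0}{r}$, let $\ell=2+4/r$, and
set
$$
  \Theta=\max_{\xi\in\UB}\,\bigl[u(\xi)-u(\xi_1)-\ell\|\xi-\xi_1\|\bigr].
$$
Suppose that $\Theta>0$ and let $\xi$ be a maximizer. Then $d=\|\xi-\xi_1\|$ lies
in $(0,r/2)$. Write $\xi=(1-t)\xi_1+t\xi_2$, with $t=d/r$ and $\|\xi_2-\xi_1\|=r$.
Apply Lemma \ref{lem:split} to a point $x\in\SE(\xi)$ with $\ip{v}{x}=u(\xi)$.
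The right side of (\ref{eq:split}) is at most $t(1-t)r/(2\kappa)$, so
$\kappa g_1\le d/2$. A correction $(\xi',x')$ of $(\xi_1,z_1)$ therefore has
$\xi'\in\UB$, and
$$
  \ip{v}{z_1}\le u(\xi')+d/2\le u(\xi_1)+\Theta+(\ell+1)d/2.
$$
Moreover $\ip{v}{z_2}\le1\le u(\xi_1)+2$. Averaging these inequalities, one finds
$$
  \Theta+\ell d=u(\xi)-u(\xi_1)\le\Theta+(\ell+1)d/2+2d/r.
$$
This gives $\ell\le1+4/r$, a contradiction. Hence $\Theta=0$, and $u$ is
$\ell$-Lipschitz on $\ball{\xi_0}{r}$ for every $v$. Since $\SE$ has compact convex
values, it is $\ell$-Lipschitz there, and Lemma \ref{lem:calm} applies.
\end{proof}

Suppose from now on that $\SE(\xi)=\{s(\xi)\}$ for all $\xi\in\UB$. The mapping $s$
is bounded with closed graph, hence continuous. Let $\mathcal D$ be the set of
points of $\inte\UB$ at which both $c$ and $s$ are differentiable. By Proposition
\ref{pro:generic} and Rademacher's theorem, $\mathcal D$ is dense in $\UB$. The
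next lemma shows that the derivative of $s$ at a single point carries information
at a distance.

\begin{lemma}[Nonlocal estimates]\label{lem:nonloc}
Let $v$ be a unit vector, $u=\ip{v}{s(\cdot)}$ and
$\xi_1\in\mathcal D\cap\frac12\UB$. Put
$$
  \ell=1+\|\nabla u(\xi_1)\|,\qquad
  D(\xi)=c(\xi)-c(\xi_1)-\ip{\nabla c(\xi_1)}{\xi-\xi_1}.
$$
Then:
\begin{itemize}
\item[(i)] $|\ip{v}{z}-u(\xi_1)|\le\kappa\ell\,g(\xi_1,z)$ for all $z\in\K(\xi_1)$;

\item[(ii)] $|u(\xi)-u(\xi_1)|\le12\kappa\ell\|\xi-\xi_1\|$ for all
$\xi\in\frac12\UB$;

\item[(iii)] if $\ball{\xi_2}{\kappa D(\xi_2)}\subseteq\UB$, this ball contains a
point $\xi'$ such that
$$
  |u(\xi_1)+\ip{\nabla u(\xi_1)}{\xi_2-\xi_1}-u(\xi')|\le\kappa\ell D(\xi_2).
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $z_t=s(\xi_1)+t(z-s(\xi_1))\in\K(\xi_1)$. For small $t>0$, a correction of
$(\xi_1,z_t)$ has the form $(\xi',s(\xi'))$. By (\ref{in:corr}),
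$$
  t|\ip{v}{z}-u(\xi_1)|\le\kappa t\,g(\xi_1,z)+|u(\xi')-u(\xi_1)|
  \le\kappa\ell t\,g(\xi_1,z)+o(t).
$$
Divide by $t$ and let $t\downarrow0$.

(ii) Let $d=\|\xi-\xi_1\|$. By (\ref{in:Klip}) there is $z\in\K(\xi_1)$ with
$\|z-s(\xi)\|\le4d$. Then
$g(\xi_1,z)=\ip{a}{z-s(\xi)}+c(\xi_1)-c(\xi)\le8d$, and (i) gives
$|u(\xi)-u(\xi_1)|\le4d+8\kappa\ell d$.

(iii) Apply Lemma \ref{lem:split} to $s(\xi^t)$, where
$\xi^t=(1-t)\xi_1+t\xi_2$. Since $D\ge0$,
$$
  (1-t)g_1+tg_2=tD(\xi_2)-D(\xi^t)\le tD(\xi_2).
$$
In particular $g_2\le D(\xi_2)$, so a correction of $(\xi_2,z_2)$ has the form
$(\xi'_t,s(\xi'_t))$ with $\xi'_t\in\ball{\xi_2}{\kappa D(\xi_2)}$. Using (i) for
$z_1$ and (\ref{in:corr}) for $z_2$, one obtains
$$
  |u(\xi^t)-(1-t)u(\xi_1)-tu(\xi'_t)|\le(1-t)\kappa\ell g_1+t\kappa g_2
  \le t\kappa\ell D(\xi_2).
$$
Divide by $t$, and let $t\downarrow0$ along a sequence for which $\xi'_t$
converges.
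\end{proof}

The main estimate can now be proved. The idea is that the slope of $s$ can grow
substantially from one scale to a smaller one only if the slope of $c$ decreases
by a definite amount, and this can happen only a bounded number of times.

\begin{theorem}[Exactness implies a uniform error bound]\label{thm:upper}
Under $(\mathcal A)$, suppose that:
\begin{itemize}
\item[(i)] the family $({\rm VEP}(\xi))$ is normalized;
\item[(ii)] $\SE(\xi)=\{s(\xi)\}$ for every $\xi\in\UB$;
\item[(iii)] the family is $\tau$-exact, with $\tau\ge2$.
\end{itemize}
Put $\kappa=\theta\tau$. Then $s$ is $\Gamma$-Lipschitz on $\frac14\UB$ and
(\ref{in:ueb}) holds on $\frac14\UB\times\R^n$, where
$$
  \log\Gamma\le\beta\kappa^2\log\kappa\quad\hbox{for every $p$},\qquad
  \log\Gamma\le\beta\kappa\log\kappa\quad\hbox{for $p=1$},
$$
and $\beta$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\alpha=1/4$ if $p=1$ and $\alpha=1/(64\kappa)$ if $p\ge2$. Put
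$\delta=\alpha/(8\kappa)$. Fix $\xi_0\in\frac14\UB$ and a unit vector $v$, and let
$u=\ip{v}{s(\cdot)}$. For $0<r\le1/4$ define
$$
  \lambda(r)=\max_{\|e\|\le1}\frac{c(\xi_0+re)-c(\xi_0)}{r},\qquad
  M(r)=1+\frac{\osc(u;\ball{\xi_0}{r})}{r}.
$$
The function $\lambda$ is continuous, takes values in $[0,4]$, and is
nondecreasing by convexity of $c$. The core of the proof is the implication
\begin{equation}\label{in:step}
  0<r<R\le\tfrac14,\quad\lambda(R)-\lambda(r)\le\delta\quad\Longrightarrow\quad
  M(r)\le\frac{73\kappa}{\alpha}\,M(R).
\end{equation}
If $R\le4r$, then $M(r)\le4M(R)$. So let $R>4r$.

\emph{Step 1: a tangent plane to $c$ that stays accurate far away.}
The convex function $c$ attains its maximum over $\ball{\xi_0}{r}$ at a point
$\hat\xi=\xi_0+re$ with $\|e\|=1$. Let $\zeta\in\partial c(\hat\xi)$. Then
$\ip{\zeta}{\xi-\hat\xi}\le c(\xi)-c(\hat\xi)\le0$ on this ball, so
$\zeta=\sigma e$. The choice $\xi=\xi_0$ shows that $\sigma\ge\lambda(r)$.

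Let $B'=\ball{\xi_0+Re/2}{\alpha R}$ and $\xi=\xi_0+w\in B'$. Then $\|w\|\le R$
and $\ip{e}{w}\ge R/4>r$. Moreover $c(\xi)-c(\xi_0)\le\lambda(R)\|w\|$.
Consequently,
\begin{align*}
  c(\xi)-c(\hat\xi)-\ip{\zeta}{\xi-\hat\xi}
  &\le(\lambda(r)+\delta)\|w\|-\lambda(r)r-\lambda(r)(\ip{e}{w}-r)\\
  &\le\delta R+4(\|w\|-\ip{e}{w}).
\end{align*}
The difference $\|w\|-\ip{e}{w}$ vanishes if $p=1$. In general it equals
$$
  \frac{\|w\|^2-\ip{e}{w}^2}{\|w\|+\ip{e}{w}}\le\frac{\alpha^2R^2}{R/2}
  =2\alpha^2R.
$$
By the choice of $\alpha$ and $\delta$, in both cases
$$
  \kappa\,[c(\xi)-c(\hat\xi)-\ip{\zeta}{\xi-\hat\xi}]\le\alpha R/4,\quad
  \forall\xi\in B',\ \forall\zeta\in\partial c(\hat\xi).
$$
Take a sequence in $\mathcal D$ converging to $\hat\xi$. Along a subsequence, the
gradients of $c$ converge to an element of $\partial c(\hat\xi)$. Hence there is
$\xi_1\in\mathcal D\cap\ball{\xi_0}{2r}\subseteq\frac12\UB$ such that, in the
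notation of Lemma \ref{lem:nonloc},
$$
  \kappa D(\xi)\le\alpha R/2,\quad\forall\xi\in B'.
$$

\emph{Step 2: the large scale controls the gradient at $\xi_1$.}
Let $e'$ be a unit vector with $\ip{\nabla u(\xi_1)}{e'}=\ell-1$. Apply Lemma
\ref{lem:nonloc}(iii) at the two points $\xi_0+Re/2\pm\alpha Re'$ of $B'$. The
resulting points $\xi'$ lie in $\ball{\xi_0}{R}$, because $R/2+3\alpha R/2<R$.
Subtracting the two estimates gives
$$
  2\alpha R(\ell-1)\le\osc(u;\ball{\xi_0}{R})+\alpha R\ell.
$$
Thus $\ell\le2+\osc(u;\ball{\xi_0}{R})/(\alpha R)\le M(R)/\alpha$.

\emph{Step 3: the gradient at $\xi_1$ controls the small scale.}
Every point of $\ball{\xi_0}{r}$ is within $3r$ of $\xi_1$. By Lemma
\ref{lem:nonloc}(ii), $M(r)\le1+72\kappa\ell\le73\kappa\ell$. Together with
Step 2, this proves (\ref{in:step}).

\emph{Step 4: iteration.}
Any interval $[r,1/4]$ can be divided into at most $\lceil4/\delta\rceil$
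intervals on each of which $\lambda$ increases by at most $\delta$. Since
$M(1/4)\le9$, implication (\ref{in:step}) yields
$$
  M(r)\le\Lambda:=9\,(73\kappa/\alpha)^{\lceil32\kappa/\alpha\rceil},\quad
  \forall r\in(0,1/4].
$$
As $v$ is arbitrary, $\|s(\xi)-s(\xi_0)\|\le\Lambda\|\xi-\xi_0\|$ whenever
$\xi_0\in\frac14\UB$ and $\|\xi-\xi_0\|\le1/4$. Hence $s$ is $\Lambda$-Lipschitz
on $\frac14\UB$, and Lemma \ref{lem:calm} gives (\ref{in:ueb}) with
$\Gamma=1+\kappa(1+\Lambda)$. The two values of $\alpha$ give the two bounds on
$\log\Gamma$.
\end{proof}

Theorem \ref{thm:upper} shows that, in the class under consideration, the
sufficient conditions of \cite{Uder22b} are necessary. Following \cite{VesZaj89},
a continuous mapping $h$ on an open convex set is \emph{delta-convex}, with convex
control function $k$, if for all $\xi=(1-t)\xi_1+t\xi_2$ with $t\in[0,1]$
$$
  \|(1-t)h(\xi_1)+th(\xi_2)-h(\xi)\|\le(1-t)k(\xi_1)+tk(\xi_2)-k(\xi).
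$$

\begin{corollary}[Necessity of the uniform error bound]\label{cor:equiv}
Under $(\mathcal A)$, let $\SE(\xi)=\{s(\xi)\}$ for all $\xi$ near $\bar\xi$, and
put $\bar x=s(\bar\xi)$. The following are equivalent:
\begin{itemize}
\item[(i)] whenever $(\bar\xi,\bar x)$ locally minimizes a locally Lipschitz
function $\varphi$ on $\gph\SE$, it is a local unconstrained minimizer of
$\varphi+\omega\mf$ for some $\omega>0$;

\item[(ii)] inequality (\ref{in:geb}) holds near $(\bar\xi,\bar x)$ for some $\tau$;

\item[(iii)] inequality (\ref{in:ueb}) holds near $(\bar\xi,\bar x)$ for some
$\Gamma$;

\item[(iv)] there is $\gamma>0$ such that
$[\partial_x\nu(\xi,x)+\partial_x\mu(\xi,x)]\cap\gamma\UB=\varnothing$ for all
$\xi$ near $\bar\xi$ and all $x\ne s(\xi)$.
\end{itemize}
If they hold, then $s$ is Lipschitz and delta-convex near $\bar\xi$, and hypotheses
{\rm(ii)--(vii)} of \cite[Theorem 3.5]{Uder22b} are satisfied for every closed set
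$\Omega$ containing $\bar\xi$.
\end{corollary}

\begin{proof}
To obtain (ii) from (i), take $\varphi=-\dist{\cdot}{\gph\SE}$. Conversely,
comparing a point with its projection onto $\gph\SE$ shows that (ii) implies (i),
with $\omega$ equal to $\tau$ times a Lipschitz constant of $\varphi$. Clearly
(iii) implies (ii). Condition (iv) is the subdifferential hypothesis of
\cite[Lemma 3.3]{Uder22b}, which gives (iii) with $\Gamma=1/\gamma$.

Assume (ii) on an open neighbourhood $W$ of $(\bar\xi,\bar x)$. By continuity, the
graph of $s$ over a small closed ball about $\bar\xi$ lies in $W$. Over this ball,
the set $\gph\K\setminus W$ is compact and $\mf$ is positive on it. Hence
(\ref{in:geb}) holds on the whole of $\gph\K$ over the ball, with a larger
constant. After normalization, Remark \ref{rem:ext} and Theorem \ref{thm:upper}
show that $s$ is Lipschitz near $\bar\xi$ and that (\ref{in:ueb}) holds for $\xi$
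near $\bar\xi$ and all $x$. If $x\ne s(\xi)$ and
$w\in\partial_x\nu(\xi,x)+\partial_x\mu(\xi,x)$, convexity in $x$ gives
$$
  \|w\|\,\|x-s(\xi)\|\ge\mf(\xi,x)\ge\|x-s(\xi)\|/\Gamma,
$$
so (iv) holds with $\gamma=1/(2\Gamma)$.

In the normalized variables, the points in Lemma \ref{lem:split} satisfy
$\|z_i-s(\xi_i)\|\le\Gamma\theta g_i$. By (\ref{eq:split}), $\Gamma\theta c$ is
then a control function for $s$.

As for \cite[Theorem 3.5]{Uder22b}, its hypothesis (vii) is the present condition
(iv). Its hypotheses (ii), (iv), (v) and (vi) hold because $\K$ and $f$ are
continuous, $\nu$ is locally Lipschitz and $\K$ has compact values. Its
subtransversality hypothesis (iii) follows from the Lipschitz continuity of $s$,
by \cite[Remark 3.6]{Uder22b}.
\end{proof}

\begin{remark}
Delta-convexity strengthens the Aubin property noted in
\cite[Remark 3.4]{Uder22b}, and no more regularity can be expected. Let
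$h:\R^p\to\R^{n-1}$ be delta-convex with control function $k$. After subtracting
an affine function from $k$, one may assume $k\ge0$. The set
$$
  \K(\xi)=\{(y,\eta):\ \|y-h(\xi)\|-k(\xi)\le\eta\le0\}
$$
has support function $\ip{w}{h(\xi)}+\max\{\|w\|,-w_n\}k(\xi)$ in the direction
$(w,w_n)$, and this is convex in $\xi$. For $f=z_n-x_n$ and $C=\R_+$ one finds
$s=(h,-k)$ and $\|x-s(\xi)\|\le\sqrt2\,\nu(\xi,x)$ on $\K(\xi)$.
\end{remark}

The rest of the paper concerns lower estimates. All examples have $n=2$, $m=1$,
$C=\R_+$ and $f(\xi,x,z)=z_2-x_2$, so that $\theta=1$. For a function $G$ on
$\R^p\times[-1,1]$, write
$$
  G^*(\xi,t)=\max_{|y|\le1}\,[ty-G(\xi,y)],\quad t\in\R.
$$

\begin{lemma}[Construction of exact families]\label{lem:templ}
Let $L\ge1$, $k:\R^p\to\R$ and $G:\R^p\times[-1,1]\to\R$. Suppose that:
\begin{itemize}
\item[(i)] for every $\xi$, the function $G(\xi,\cdot)$ is convex and continuous,
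and $0\le G(\xi,\cdot)\le k(\xi)$;

\item[(ii)] $k\le L$ on $\UB$ and $k$ is $L$-Lipschitz on $2\UB$;

\item[(iii)] for $\xi\in\UB$, the function $G(\xi,\cdot)$ has exactly one zero,
and for each $y\in[-1,1]$ there is $\xi'\in2\UB$ with $G(\xi',y)=0$ and
$\|\xi'-\xi\|\le2G(\xi,y)$;

\item[(iv)] $k+G^*(\cdot,t)$ is convex on $\R^p$ for every $t\in\R$.
\end{itemize}
Then the mapping
$$
  \K(\xi)=\left\{\left(\frac y2,\frac{\eta}{2L}\right):\ |y|\le1,\
  G(\xi,y)-k(\xi)\le\eta\le0\right\}
$$
defines a normalized $8L$-exact family satisfying $(\mathcal A)$, with a unique
solution for each $\xi\in\UB$. Hypothesis {\rm(iv)} is needed only for concavity.
If $G(0,y)=\epsilon|y|$ near $y=0$, then any constant $\Gamma$ for which
(\ref{in:ueb}) holds at $\xi=0$, for $x$ near $s(0)$, is at least $L/\epsilon$.
\end{lemma}

\begin{proof}
By (i) and (ii), $\K(\xi)$ is nonempty, compact and convex, and it lies in $\UB$
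when $\xi\in\UB$. Its support function in the direction $(w_1,w_2)$ equals
$|w_1|/2$ if $w_2\ge0$, and
\begin{equation}\label{eq:supp}
  \frac{|w_2|}{2L}\left[k(\xi)+G^*\left(\xi,\frac{Lw_1}{|w_2|}\right)\right]
\end{equation}
if $w_2<0$. So $\K$ is concave by (iv).

Let $\xi\in\UB$ and $x=(y/2,\eta/(2L))\in\K(\xi)$. By (iii) the solution is
unique, and
$$
  \nu(\xi,x)=\frac{\eta+k(\xi)}{2L}\ge\frac{G(\xi,y)}{2L}.
$$
With $\xi'$ as in (iii), the point $x'=(y/2,-k(\xi')/(2L))$ belongs to $\SE(\xi')$,
and
$$
  \|\xi'-\xi\|+\|x'-x\|\le3G(\xi,y)+\nu(\xi,x)\le(6L+1)\nu(\xi,x).
$$
By Remark \ref{rem:ext}, the family is $8L$-exact. For the last assertion, take
$\xi=0$ and $\eta=G(0,y)-k(0)$ with small $y>0$. Then $\|x-s(0)\|\ge y/2$, whereas
$\mf(0,x)=\epsilon y/(2L)$.
\end{proof}

\begin{theorem}[Lower estimates]\label{thm:lower}
For every integer $N\ge2$ there are normalized families satisfying $(\mathcal A)$,
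with $n=2$, $m=1$ and a unique solution for each $\xi\in\UB$, as follows:
\begin{itemize}
\item[(i)] for each $p\ge2$, a $64N$-exact family for which (\ref{in:ueb}) near
$(0,s(0))$ requires $\Gamma\ge\exp(N^2)$;

\item[(ii)] for $p=1$, a $40N$-exact family for which (\ref{in:ueb}) near
$(0,s(0))$ requires $\Gamma\ge N^N$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) It suffices to take $p=2$, as further parameters can be left idle. Write
$\xi=(q,q')$, put $\epsilon=\exp(-N^2)$, and define
$$
  r(\xi)=\max\{\epsilon,|q|+|q'|\},\qquad G(\xi,y)=|y\,r(\xi)-q|,\qquad
  k(\xi)=P(q,r(\xi)),
$$
where, on the convex set $Q=\{(q,r):\ r\ge\max\{\epsilon,|q|\}\}$,
$$
  P(q,r)=N\frac{q^2}{r}+\frac rN\log\frac r\epsilon+2Nr.
$$
The hypotheses of Lemma \ref{lem:templ} will be checked with $L=8N$.

Hypothesis (i) holds because $G\le2r\le k$. On $Q$ one has
$|\partial P/\partial q|\le2N$ and $\partial P/\partial r\ge N$. If $r\le3$, then
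also $\partial P/\partial r\le4N$ and $P\le5Nr$. Since $r(\cdot)$ is
$\sqrt2$-Lipschitz, at most $\sqrt2$ on $\UB$ and at most $3$ on $2\UB$,
hypothesis (ii) follows.

The only zero of $G(\xi,\cdot)$ is $q/r(\xi)$. Given $\xi\in\UB$ and $y\in[-1,1]$,
replace $q$ by $y\,r(\xi)$, a change of size $G(\xi,y)$. Then replace $|q'|$ by
$(1-|y|)r(\xi)$ if $|q|+|q'|\ge\epsilon$, and by
$\min\{|q'|,(1-|y|)\epsilon\}$ otherwise, without reversing the sign of $q'$.
This second change has size at most $G(\xi,y)$. The new point $\xi'$ satisfies
$r(\xi')=r(\xi)$, so $\xi'\in2\UB$ and $G(\xi',y)=0$. This gives hypothesis (iii).

For hypothesis (iv), fix $t$ and write $G^*(\xi,t)=H(q,r(\xi))$, where
$$
  H(q,r)=\max_{|y|\le1}\,[ty-|yr-q|]
  =\max\left\{\frac{tq}{r},\ t-r+q,\ -t-r-q\right\}.
$$
The first expression shows that $H$ is $1$-Lipschitz in $r$, so $P+H$ is
nondecreasing in $r$. As $r(\cdot)$ is convex, it remains to show that $P+H$ is
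convex on $Q$. The function $P$ is convex. Where $r<|t|$, the maximum over $y$ is
attained at $y=t/|t|$, so $H$ is affine there. Where $r>|t|/\sqrt2$, write
$$
  P(q,r)+\frac{tq}{r}=\frac Nr\left(q+\frac{t}{2N}\right)^2
  +\frac1N\left(r\log\frac r\epsilon-\frac{t^2}{4r}\right)+2Nr.
$$
The first term is convex. The second is convex too, since its second derivative is
$(2r^2-t^2)/(2Nr^3)>0$. In this region $P+H$ is therefore a maximum of three convex
functions. The two regions are relatively open and cover $Q$, so $P+H$ is convex.

Finally $G(0,y)=\epsilon|y|$, and Lemma \ref{lem:templ} gives the assertion.

(ii) Put $y_0=0$ and $y_j=N^{j-N}$ for $j=1,\dots,N$. Let $\psi:[-1,1]\to[-1,1]$
be the odd function that is affine on each $[y_{j-1},y_j]$ and satisfies
$\psi(y_j)=y_j^2$. Its slope on $[y_{j-1},y_j]$ is $d_j=y_j+y_{j-1}$, so $\psi$ is
convex on $[0,1]$. Let $u=\psi^{-1}$ and $b=2N+3$.

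For $\xi\in[0,1]$, let $G(\xi,\cdot)$ be the greatest convex function on $[-1,1]$
such that
\begin{equation}\label{in:defG}
  G(\xi,y)\le\psi(y)-\xi\ \hbox{ on }[u(\xi),1],\qquad
  G(\xi,y)\le b\xi+\psi(|y|)\ \hbox{ on }[-1,0].
\end{equation}
In particular $G(0,y)=\psi(|y|)$. Extend $G$ by $G(\xi,y)=G(1,y)$ for $\xi>1$ and
by $G(-\xi,y)=G(\xi,-y)$. Define
$$
  k(\xi)=1+b|\xi|+\sum_{j=1}^N(|\xi|-y_j^2)_+ .
$$
Hypotheses (i) and (ii) of Lemma \ref{lem:templ} hold with $L=5N$.

By symmetry, hypothesis (iii) need only be checked for
$\xi\in[y_{j-1}^2,y_j^2]$. Using the convexity of $\psi$ on $[0,1]$ and
$d_jy_{j-1}\le(N+1)y_{j-1}^2\le(N+1)\xi$, one finds
\begin{align*}
  d_j(u(\xi)+|y|)&=d_j(u(\xi)-y_{j-1})+d_j(|y|-y_{j-1})+2d_jy_{j-1}\\
  &\le\xi+\psi(|y|)+2(N+1)\xi=b\xi+\psi(|y|).
\end{align*}
Hence the convex function
$$
  y\mapsto\max\{\psi(y_+)-\xi,\ d_j(u(\xi)-y),\ \psi(y_-)\}
$$
satisfies the constraints (\ref{in:defG}), and so it is a minorant of
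$G(\xi,\cdot)$. For $y\le u(\xi)$ one has
$\xi-\psi(y)\le d_j(u(\xi)-y)+\psi(y_-)$. It follows that
$$
  |\psi(y)-\xi|\le2G(\xi,y),\quad\forall y\in[-1,1].
$$
Thus $u(\xi)$ is the only zero of $G(\xi,\cdot)$, and $\xi'=\psi(y)$ has the
required properties.

For hypothesis (iv), by symmetry let $t\ge0$. The maximum $\Phi$ of $ty-\psi(y)$
over $[0,1]$ is attained at some node $y_i$, and $t\le d_j$ for $j>i$. From
(\ref{in:defG}),
\begin{equation}\label{eq:Gstar}
  G^*(\xi,t)=\begin{cases}
    \max\{tu(\xi),\,\Phi+b\xi\}, & -1\le\xi\le0,\\
    \Phi+\xi, & 0\le\xi\le y_i^2,\\
    tu(\xi), & y_i^2\le\xi\le1,
  \end{cases}
\end{equation}
and $G^*(\cdot,t)$ is constant on $(-\infty,-1]$ and on $[1,+\infty)$. Since $u$ is
convex and increasing on $[-1,0]$, the function $G^*(\cdot,t)$ is convex on
$(-\infty,0]$. It equals $\Phi$ at $0$, so its left derivative there is at most
$b$. On $[0,+\infty)$ it is piecewise affine, with slopes in $[0,1]$ that change
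only at the points $y_j^2$. Its derivative therefore drops by at most $b$ at $0$
and by at most $1$ at each $y_j^2$, and nowhere else. The jumps of $k'$ compensate
for these drops, so $k+G^*(\cdot,t)$ is convex.

Finally $G(0,y)=N^{1-N}|y|$ near $0$, and Lemma \ref{lem:templ} gives
$\Gamma\ge5N^N$.
\end{proof}

\begin{remark}[Size of the penalty parameter]
Theorem \ref{thm:upper} can be read as a lower bound on exactness constants. Fix
the cone, and let $\Gamma$ be the least constant in (\ref{in:ueb}) on
$\frac14\UB\times\R^n$. Under the hypotheses of that theorem, for large $\Gamma$,
the constant $\tau$ is at least of order
$$
  \sqrt{\frac{\log\Gamma}{\log\log\Gamma}}\quad\hbox{ for every $p$},\qquad
  \frac{\log\Gamma}{\log\log\Gamma}\quad\hbox{ for $p=1$}.
$$
By Theorem \ref{thm:lower}, the second order is attained, and the first is attained
for $p\ge2$ up to the factor $\sqrt{\log\log\Gamma}$. For $\Omega=\R^p$, the weight
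given to $\mf$ in \cite[Proposition 3.2]{Uder22b} may thus be far larger than
necessary. The gain can disappear when the leader is constrained. In the families
of Theorem \ref{thm:lower}, take $\Omega=\{0\}$ and $\varphi(\xi,x)=-x_1$. The
points used at the end of the proof of Lemma \ref{lem:templ} show that the weight
of $\mf$ must then be at least $\exp(N^2)$ and $N^N$, respectively.
\end{remark}

The last two examples show that uniqueness and concavity are both needed in
Corollary \ref{cor:equiv}, already for $p=1$.

\begin{example}[Uniqueness cannot be dropped]
For $\xi\in\R$ put $r=|\xi|$ and
$$
  \K(\xi)=\conv\{(0,0),\ (-\sqrt r,-r),\ (-1-r,-r),\ (-1-r,0)\}.
$$
The support function in the direction $(w_1,w_2)$ is $(-w_1\sqrt r-w_2r)_+$ if
$w_1\ge0$, and $|w_1|(1+r)+(w_2)_-r$ if $w_1<0$. Both expressions are convex and
nondecreasing in $r\ge0$, so $(\mathcal A)$ holds. Here
$$
  \SE(\xi)=[-1-r,-\sqrt r\,]\times\{-r\}.
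$$
Let $r>0$ and $x\in\K(\xi)$, so that $\nu(\xi,x)=x_2+r$. Put $r'=x_2^2/r$. Then
$x_1\le-\sqrt{r'}$ and $0\le r-r'\le2\nu(\xi,x)$. For $\xi'=r'\xi/r$, the point
$(\max\{x_1,-1-r'\},-r')$ belongs to $\SE(\xi')$, and each of the three coordinates
has moved by at most $r-r'$. Since also $\SE(0)=\K(0)$, Remark \ref{rem:ext} shows
that (\ref{in:geb}) holds everywhere with $\tau=5$. On the other hand,
$\dist{0}{\SE(\xi)}\ge\sqrt r$ and $\mf(\xi,0)=r$, so (\ref{in:ueb}) fails near
$(0,0)\in\gph\SE$. In agreement with Proposition \ref{pro:generic}, the failure
occurs at the kink of $c(\xi)=|\xi|$.
\end{example}

\begin{example}[Concavity cannot be dropped]\label{ex:nonconcave}
Repeat the construction in the proof of Theorem \ref{thm:lower}(ii) with
$\psi(y)=y|y|$, $b=3$ and $k\equiv L=4$. For $\xi\in[0,1]$ one has
$2u(\xi)(u(\xi)+|y|)\le3\xi+y^2$. Hence the same minorant, with $2u(\xi)$ in place
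of $d_j$, gives hypothesis (iii) of Lemma \ref{lem:templ}. Hypotheses (i) and (ii)
are clear. The family is therefore $32$-exact, with compact convex values and
unique solutions. Formula (\ref{eq:Gstar}) remains valid with $\min\{t/2,1\}$ in
place of $y_i$, and it shows that each $G^*(\cdot,t)$ is $3$-Lipschitz. By
(\ref{eq:supp}), the mapping $\K$ is Lipschitz. Yet $G(0,y)=y^2$, so
(\ref{in:ueb}) fails near $(0,s(0))$.
\end{example}


\begin{thebibliography}{99}

\bibitem{BJLPS99} S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss and
G. Schechtman, \emph{Affine approximation of Lipschitz functions and nonlinear
quotients}, Geom. Funct. Anal. \textbf{9} (1999), 1092--1127.

\bibitem{BluOet94} E. Blum and W. Oettli, \emph{From optimization and variational
inequalities to equilibrium problems}, Math. Student \textbf{63} (1994), 123--145.

\bibitem{Fitz84} S. Fitzpatrick, \emph{Differentiation of real-valued functions and
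continuity of metric projections}, Proc. Amer. Math. Soc. \textbf{91} (1984),
544--548.

\bibitem{GfrMor17} H. Gfrerer and B.S. Mordukhovich, \emph{Robinson stability of
parametric constraint systems via variational analysis}, SIAM J. Optim.
\textbf{27} (2017), 438--465.

\bibitem{HenSur11} R. Henrion and T. Surowiec, \emph{On calmness conditions in
convex bilevel programming}, Appl. Anal. \textbf{90} (2011), 951--970.

\bibitem{LPRW96} Z.-Q. Luo, J.-S. Pang, D. Ralph and S.-Q. Wu, \emph{Exact
penalization and stationarity conditions of mathematical programs with equilibrium
constraints}, Math. Programming \textbf{75} (1996), 19--76.

\bibitem{MeMiZe21} P. Mehlitz, L.I. Minchenko and A.B. Zemkoho, \emph{A note on
partial calmness for bilevel optimization problems with linearly structured lower
level}, Optim. Lett. \textbf{15} (2021), 1277--1291.

\bibitem{Poli91} R.A. Poliquin, \emph{Integration of subdifferentials of nonconvex
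functions}, Nonlinear Anal. \textbf{17} (1991), 385--398.

\bibitem{Rock70} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, Princeton, 1970.

\bibitem{Uder22a} A. Uderzo, \emph{Some enhanced existence results for strong
vector equilibrium problems}, arXiv:2205.05010 (2022).

\bibitem{Uder22b} A. Uderzo, \emph{On some optimality conditions for a class of
problems in mathematical programming with equilibrium constraints},
arXiv:2210.08606 (2022).

\bibitem{Uder23} A. Uderzo, \emph{First-order approximation of strong vector
equilibria with application to nondifferentiable constrained optimization},
arXiv:2301.11071 (2023).

\bibitem{VesZaj89} L. Vesel\'y and L. Zaj\'{\i}\v{c}ek, \emph{Delta-convex mappings
between Banach spaces and applications}, Dissertationes Math. \textbf{289} (1989).

\bibitem{YeZhu95} J.J. Ye and D.L. Zhu, \emph{Optimality conditions for bilevel
programming problems}, Optimization \textbf{33} (1995), 9--27.

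\bibitem{YeZhZh97} J.J. Ye, D.L. Zhu and Q.J. Zhu, \emph{Exact penalization and
necessary optimality conditions for generalized bilevel programming problems},
SIAM J. Optim. \textbf{7} (1997), 481--507.

\end{thebibliography}

\end{document}
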